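# Loopy Belief Propagation and a Covariance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Tatikonda and Jordan for loopy belief propagation (LBP). The error in an updated message is a mixed difference of a log partition function, and hence an average of covariances. The Cauchy–Schwarz inequality and an induction then give their testable condition, with the same constant. Two identities on the computation tree yield the rest of the theorem, which concerns weak limits and uniqueness of the Gibbs measure. The proof uses neither Dobrushin's theorem nor Birkhoff's contraction theorem.

## 1 Introduction

Loopy belief propagation (LBP) estimates the marginals of a graphical model by iterating a local update. On a graph with cycles the iteration may fail to settle. Tatikonda and Jordan [8] showed that it converges, uniformly over the initial messages, whenever the computation tree carries only one Gibbs measure. For a pairwise potential $\Phi$ they deduced convergence under the condition

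$$\alpha\triangleq\frac12\max_{i}\sum_{A\ni i}(|A|-1)\,\delta(\Phi_A)<1,$$

where $\delta(f)=\max f-\min f$. Their proof quotes Simon's form [7] of Dobrushin's uniqueness theorem, along with other results from Georgii's book [3].

The simplest later proofs of this test that we know of are those of Ihler, Fisher and Willsky [5] and of Mooij and Kappen [6]. Both show that an edge $\{i,j\}$ multiplies the oscillation of a logarithmic message error by at most $\tanh(\delta(\Phi_{ij})/2)$, and both obtain tests sharper than $\alpha<1$. For general alphabets, each has to solve an extremal problem. The first finds the worst case of a ratio of sums and analyzes the resulting nonlinear recursion. The second computes the norm of a Jacobian on a quotient space and maximizes it over the incoming messages. The same coefficient follows from Birkhoff's theorem [1], but the work then lies in proving that theorem; see [2] for an elementary proof.

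This paper reproves the theorem of [8] without solving any extremal problem. The argument has three parts.

- First, we write the messages that point toward the root as normalized expectations on the computation tree. This gives the equivalence between convergence of LBP and existence of a weak limit, including the direction for which [8] gives no details.

- Second, we show that the Gibbs measure is unique exactly when LBP on the tree converges uniformly over all initial messages.

- Third, we bound the error of one update by a single covariance. This is the main simplification. Its application to the original graph proves convergence, and its application to the tree proves uniqueness. It also bounds the error in the beliefs by $\alpha^n$.

A reader who wants only the implication from $\alpha<1$ to convergence needs only Sections 2.1 and 5.1.

The ingredients are classical. The covariance bound is Grüss's inequality [4]. Interpolating between exponentially tilted measures is the device by which Simon [7] verifies Dobrushin's condition; see also [3, Proposition 8.8]. A related covariance estimate is applied to softmax fixed points in [9]. Measuring message errors by their logarithmic oscillation comes from [5, 6], whose results imply our Lemma 5.1 because $\tanh t\le t$. What we offer is a shorter proof of that lemma and a complete derivation of the theorem around it.

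## 2 Background and Statement of the Theorem

We recall the algorithm, its computation tree, and the measures on that tree.

### 2.1 The LBP Algorithm

Let $G$ be a connected graph in which each node $i$ has a finite set $\partial i$ of neighbors and a finite alphabet $\mathcal X_i$. We allow $G$ to be infinite so that the definitions cover the computation tree. A *pairwise potential* $\Phi$ consists of real functions $\Phi_i(x)$ on the nodes and $\Phi_{ij}(x,y)=\Phi_{ji}(y,x)$ on the edges. We write $\Phi_A$ when $A$ may be either a node or an edge. Thus

$$\alpha=\frac12\sup_i\sum_{k\in\partial i}\delta(\Phi_{ki}).$$

The symbol $\eta$ rescales a positive function to have sum one. A *message family* $m$ assigns to each directed edge $(i,j)$ a strictly positive probability vector $m_{ij}$ on $\mathcal X_j$.

**Definition 2.1** *The* LBP update *$F$ is given by*

$$(Fm)_{ij}(y)=\eta\sum_{x\in\mathcal X_i}e^{h^m_{ij}(x)-\Phi_{ij}(x,y)},\qquad h^m_{ij}=-\Phi_i+\sum_{k\in\partial i\setminus j}\ln m_{ki}.\tag{1}$$

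*The* belief *at $i$ is $b^m_i=\eta\,e^{-\Phi_i}\prod_{k\in\partial i}m_{ki}$.*

**Definition 2.2** *LBP* converges uniformly *on a nonempty set $M$ of message families if there is one family $m^*$ such that, for every $(i,j)$,*

$$\lim_{n\to\infty}\ \sup_{m\in M}\|(F^nm)_{ij}-m^*_{ij}\|_{TV}=0.$$

*When $M$ is not mentioned, it is the set of all families.*

For a singleton $M$ this is ordinary convergence of one run.

Call $m$ *regular* if $\delta(\ln m_{ij})\le\delta(\Phi_{ij})$ for all $(i,j)$. Changing $y$ in (1) changes each summand by a factor of at most $e^{\delta(\Phi_{ij})}$, so $Fm$ is always regular. Regular messages have entries at least $e^{-\delta(\Phi_{ij})}/|\mathcal X_j|$. The limit of a run is therefore strictly positive and regular, and by continuity it is a fixed point of $F$.

If initial messages contain zeros but the first update is defined, that update is still regular. Our positivity convention thus loses nothing.

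### 2.2 The Computation Tree

Let $G$ be finite and fix a root $s$.

**Definition 2.3** *The* computation tree *$T$ [10] has as its nodes the finite nonbacktracking walks in $G$ from $s$. The children of a walk are its extensions by one step. Each walk is mapped to its endpoint, and alphabets and potentials are copied from $G$ along this map.*

The endpoint map is onto, and it sends the neighbors of a node bijectively to the neighbors of its image. Hence $\alpha$ is the same for $T$ and $G$, and copying messages from $G$ to $T$ commutes with $F$. We may therefore regard a run on $G$ as a particular run on $T$.

Let $L_n$ be the set of nodes of $T$ at depth $n$, and let $T_n=L_0\cup\dots\cup L_n$.

**Definition 2.4** *A* depth-$n$ measure *is a probability measure on the configurations of $T_n$ of the form*

$$\nu(\omega)=\eta\exp\Big(-\sum_{A\subseteq T_n}\Phi_A(\omega)-\sum_{i\in L_n}g_i(\omega_i)\Big).$$

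*The arbitrary real functions $g_i$ are its* boundary self-potentials. *For a message family $m$ on $T$, we write $\mu_n^m$ for the depth-$n$ measure with $g_i=-\sum_{k\text{ child of }i}\ln m_{ki}$.*

In particular $\mu_0^m=b_s^m$. A *cylinder event* is an event that depends on finitely many coordinates. A sequence of measures has a *weak limit* if the probability of each cylinder event converges.

### 2.3 Gibbs Measures

**Definition 2.5** *A probability measure on $\prod_{i\in T}\mathcal X_i$ is a* Gibbs measure *if, for every finite $\Lambda\subseteq T$, the conditional law of $\omega_\Lambda$ given the other coordinates is*

$$\gamma_\Lambda(\omega_\Lambda\mid\omega_{T\setminus\Lambda})=\eta\exp\Big(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A(\omega)\Big).$$

The following statement collects Propositions 3.1, 5.2 and 5.4 of [8], together with the application of their Proposition 5.3 to the computation tree. A disconnected graph is treated one component at a time.

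**Theorem 2.1 (Tatikonda and Jordan)** *Let $\Phi$ be a pairwise potential on a finite connected graph $G$.*

*(a) LBP started from $m$ converges if and only if $\{\mu_n^m\}$ has a weak limit.*

*(b) If $T$ has a unique Gibbs measure $\mu$, then LBP on $G$ converges uniformly. Moreover, the depth-$n$ measures converge to $\mu$ on each cylinder event, uniformly over the boundary self-potentials.*

*(c) If $\alpha<1$, then $T$ has a unique Gibbs measure $\mu$, so (b) applies. Every depth-$n$ measure $\nu$ with $n\ge1$ satisfies $|\nu(\omega_s)-\mu(\omega_s)|\le\alpha^n$.*

The rate in (c) is stronger than the one in [8], which is of order $e^{-n}$ and assumes $\alpha<e^{-2}$.

## 3 Messages and the Weak Limit

Two identities let us pass between messages and measures. The first is the usual unwrapping of LBP [8, 10]. The second recovers a message from the measure.

**Lemma 3.1** *For $0\le d\le n$,*

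$$\mu_n^m\big|_{T_d}=\mu_d^{F^{n-d}m}.\tag{2}$$

*If $d\ge1$ and $i\in L_d$ has parent $j$, then*

$$(F^{n-d+1}m)_{ij}(y)=\eta\;\mathbb E_{\mu_n^m}\Big[e^{\Phi_{ij}(\omega_i,\omega_j)-\Phi_{ij}(\omega_i,y)}\Big].\tag{3}$$

**Proof:** Let $i\in L_n$ have parent $j$. The variable $\omega_i$ enters $\mu_n^m$ only through the factor $e^{h^m_{ij}(\omega_i)-\Phi_{ij}(\omega_i,\omega_j)}$. Summing over $\omega_i$ turns this factor into a constant multiple of $(Fm)_{ij}(\omega_j)$. Doing so for all $i\in L_n$ gives $\mu_{n-1}^{Fm}$, and iteration gives (2).

By (2), it suffices to prove (3) for $d=n$. Multiplying by the integrand replaces $\omega_j$ by $y$ in the factor above. The sum over $\omega_i$ is then a constant multiple of $(Fm)_{ij}(y)$, and the sum over the other variables does not involve $y$. □

**Proposition 3.1** *LBP on $T$ converges uniformly on $M$ if and only if, for each cylinder event $C$, the numbers $\mu_n^m(C)$ converge uniformly over $m\in M$ to a limit independent of $m$.*

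**Proof:** Uniform convergence to a single point is preserved by any map that is continuous at that point. The measure $\mu_d^m$ is a continuous function of finitely many messages, so (2) gives the forward implication.

Conversely, the expectation in (3) is a fixed linear combination of cylinder probabilities and is at least $e^{-\delta(\Phi_{ij})}$. So every message from a child to its parent converges uniformly. By (1), a message from $j$ to one of its children is a continuous function of the previous messages into $j$. These come from the other children of $j$ and, unless $j$ is the root, from its parent. Induction on the depth of $j$ completes the proof. □

Taking $M=\{m\}$ proves Theorem 2.1(a).

## 4 Uniqueness of the Gibbs Measure

We now take $M$ to be the set of all message families on $T$. The compactness argument in this section is standard; compare [3, Proposition 7.11] and [8, Proposition 4.4].

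**Lemma 4.1** *Every sequence of depth-$n$ measures with $n\to\infty$ has a subsequence that converges on all cylinder events to a Gibbs measure. In particular, a Gibbs measure exists.*

**Proof:** The kernel $\gamma_\Lambda$ involves only $\Lambda$ and its neighbors. Since the cylinder events generate the product sigma field, Definition 2.5 is equivalent to the equations

$$\mu(\omega_{T_d})=\gamma_\Lambda(\omega_\Lambda\mid\omega_{T_d\setminus\Lambda})\,\mu(\omega_{T_d\setminus\Lambda}),\qquad d\ge1,\quad\Lambda\subseteq T_{d-1}.\tag{4}$$

A depth-$n$ measure satisfies (4) for $d\le n$, because its boundary self-potentials do not involve $\Lambda$. There are countably many cylinder events, so a diagonal subsequence converges on all of them. The limiting marginals are consistent, and by Kolmogorov's extension theorem they define a probability measure. Each equation (4) passes to the limit. □

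**Proposition 4.1** *The following are equivalent.*

*(1) The tree $T$ has a unique Gibbs measure.*

*(2) The depth-$n$ measures converge to one Gibbs measure on each cylinder event, uniformly over the boundary self-potentials.*

*(3) LBP on $T$ converges uniformly.*

**Proof:** Let $\mu$ be the unique Gibbs measure. If the second statement failed, there would be a cylinder event $C$, an $\epsilon>0$, and depth-$n$ measures $\nu$ of arbitrarily large depth with $|\nu(C)-\mu(C)|\ge\epsilon$. Lemma 4.1 would then produce another Gibbs measure.

The second statement implies the third by Proposition 3.1.

Now assume the third. Conditioning a Gibbs measure $\mu$ on the coordinates outside $T_n$ gives $\mu_n^m$, where $m_{ki}=\eta\,e^{-\Phi_{ki}(\omega_k,\cdot)}$ for each $k\in L_{n+1}$ with parent $i$. So, for a cylinder event $C$ and all large $n$, the probability $\mu(C)$ is an average of numbers $\mu_n^m(C)$. By Proposition 3.1 these converge uniformly to a single number, which must equal $\mu(C)$. Thus there is at most one Gibbs measure, and Lemma 4.1 provides one. □

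Runs on $G$ are runs on $T$, so this proves Theorem 2.1(b).

## 5 The Dobrushin–Simon Condition

It remains to treat the case $\alpha<1$. We first prove convergence directly from the update rule and then read off uniqueness and the rate.

### 5.1 A Covariance Bound

Here the graph may be finite or infinite. A function $u$ stays within $\delta(u)/2$ of the midpoint of its range, so its variance under any probability measure is at most $\delta(u)^2/4$. By Cauchy–Schwarz,

$$|\operatorname{Cov}(u,v)|\le\tfrac14\,\delta(u)\,\delta(v).\tag{5}$$

For positive vectors $p,q$, put $D(p,q)=\delta(\ln p-\ln q)$.

**Lemma 5.1** *For any message families $m,m'$,*

$$D\big((Fm)_{ij},(Fm')_{ij}\big)\le\tfrac12\,\delta(\Phi_{ij})\sum_{k\in\partial i\setminus j}D(m_{ki},m'_{ki}).$$

**Proof:** Fix $y,z\in\mathcal X_j$. Put $u=h^{m'}_{ij}-h^m_{ij}$ and $v=\Phi_{ij}(\cdot,y)-\Phi_{ij}(\cdot,z)$, and let

$$f(\sigma,\tau)=\ln\sum_{x\in\mathcal X_i}e^{h^m_{ij}(x)-\Phi_{ij}(x,y)+\sigma u(x)+\tau v(x)}.$$

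Moving $\sigma$ from $0$ to $1$ replaces $m$ by $m'$, and moving $\tau$ from $0$ to $1$ replaces $y$ by $z$. Differentiation gives $\partial_\sigma\partial_\tau f=\operatorname{Cov}_{\sigma,\tau}(u,v)$, the covariance under the law proportional to the summands. Hence

$$\begin{aligned}\ln\frac{(Fm')_{ij}(z)}{(Fm)_{ij}(z)}-\ln\frac{(Fm')_{ij}(y)}{(Fm)_{ij}(y)}&=f(1,1)-f(0,1)-f(1,0)+f(0,0)\\&=\int_0^1\!\!\int_0^1\operatorname{Cov}_{\sigma,\tau}(u,v)\,d\sigma\,d\tau.\end{aligned}$$

Apply (5), using $\delta(v)\le2\delta(\Phi_{ij})$ and $\delta(u)\le\sum_{k\in\partial i\setminus j}D(m_{ki},m'_{ki})$. □

**Proposition 5.1** *For regular families $m,m'$ and all $n\ge0$,*

$$D\big((F^nm)_{ij},(F^nm')_{ij}\big)\le2\,\delta(\Phi_{ij})\,\alpha^n.\tag{6}$$

*If $\alpha<1$, then LBP converges uniformly.*

**Proof:** For $n=0$, (6) follows from regularity. If it holds at time $n$, then Lemma 5.1 bounds the left side at time $n+1$ by

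$$\tfrac12\,\delta(\Phi_{ij})\sum_{k\in\partial i}2\,\delta(\Phi_{ki})\,\alpha^n\le2\,\delta(\Phi_{ij})\,\alpha^{n+1}.$$

For probability vectors $p,q$ we have $\min\ln(p/q)\le0\le\max\ln(p/q)$, so $\|\ln p-\ln q\|_\infty\le D(p,q)$. Given arbitrary $m,m'$ and $N\ge n\ge1$, apply (6) at time $n-1$ to the regular families $Fm$ and $F^{N-n+1}m'$. This yields

$$\|\ln(F^nm)_{ij}-\ln(F^Nm')_{ij}\|_\infty\le2\,\delta(\Phi_{ij})\,\alpha^{n-1}.$$

For $\alpha<1$, every run is therefore Cauchy, all runs have the same limit, and the convergence is uniform. □

### 5.2 Uniqueness and the Rate

The next proposition is Theorem 2.1(c).

**Proposition 5.2** *If $\alpha<1$, then $T$ has a unique Gibbs measure $\mu$, and $|\nu(\omega_s)-\mu(\omega_s)|\le\alpha^n$ for every depth-$n$ measure $\nu$ with $n\ge1$.*

**Proof:** By Proposition 5.1, LBP on $T$ converges uniformly to a regular fixed point $m^*$. Proposition 4.1 gives uniqueness. Together with (2) for $d=0$, it also shows that the root marginal of $\mu$ is $q=b_s^{m^*}$.

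Sum $\nu$ over the variables in $L_n$, as in Lemma 3.1. The result is $\mu_{n-1}^m$, where the messages from $L_n$ to $L_{n-1}$ are given by (1) with $-\Phi_i-g_i$ in place of $h^m_{ij}$. Take all other messages to be uniform, so that $m$ is regular. By (2), the root marginal of $\nu$ is $p=b_s^{F^{n-1}m}$. Then (6) gives

$$D(p,q)\le\sum_{k\in\partial s}2\,\delta(\Phi_{ks})\,\alpha^{n-1}\le4\alpha^n.$$

Finally, let $p_t=\eta\,p^{1-t}q^t$. The derivative of $p_t(x)$ in $t$ is $\operatorname{Cov}_{p_t}(\mathbf 1_{\{x\}},\ln q-\ln p)$. Integrating over $[0,1]$ and using (5), we obtain $|p(x)-q(x)|\le D(p,q)/4\le\alpha^n$. □

## 6 Conclusions

We have derived the theorem of Tatikonda and Jordan from two finite identities, a compactness argument, and one covariance bound. The threshold $2$ in their condition comes from the factor $1/4$ in (5) and the factor $2$ in $\delta(v)\le2\delta(\Phi_{ij})$. The exact contraction coefficient of an edge, which gives the sharper tests of [5, 6], is not needed for this theorem, and neither is Dobrushin's theory on general graphs.
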